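# Robust Recovery of Planted $H$-Free Subgraphs of Random Graphs: An Algorithm and a Matching Low-Degree Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Louis, Paul and Raghavendra showed that an $r$-colorable graph planted in $G(n,p)$ can be approximately recovered, against strong adversaries, once its size is of order $r\sqrt{n/p}$. They asked which other structures can be recovered. We study color classes that only exclude a fixed graph $H$ containing a cycle. Instances are built as follows.

- A set $S$ of size $k$ is split into $r$ classes. Each class carries an arbitrary $H$-free subgraph of a random host graph of density $\min\{1,\Lambda p\}$, for a constant $\Lambda>1$. Edges between classes are arbitrary.
- Every pair not inside $S$ is an edge independently with probability $p$.
- An adversary may rewrite the edges leaving $S$ and add edges outside $S$.

For every such $H$, a semidefinite program recovers most of $S$ when
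$$k\ge Cr\left(\sqrt{n/p}+p^{-m_2(H)}\right),$$
where $m_2(H)$ is the 2-density. For $p=n^{-\alpha}$ we prove a low-degree lower bound with the same exponent, using an adversary that only adds edges. The second term is caused by the adversary: without one, and with $r=1$, we recover at size $n^{\varepsilon}\sqrt{n/p^{m_1(H)}}$, where $m_1(H)<m_2(H)$ is the 1-density. So, under the low-degree heuristic, a monotone adversary raises the computational threshold by a polynomial factor, in a range of densities, for every $H$ with a cycle.

## 1. Introduction

A clique planted in $G(n,1/2)$ can be found efficiently once it has about $\sqrt n$ vertices (Alon et al., 1998). The same size suffices when a monotone adversary edits the rest of the graph (Feige and Krauthgamer, 2000). Robustness is free for this problem.

Louis et al. (2025) found the same behavior for an arbitrary planted $r$-colorable graph. Their semidefinite program (SDP) recovers most of it at size $O(r\sqrt{n/p})$, even if an adversary controls all edges leaving the planted set. They posed the broader question of which other planted structures can be recovered, and they emphasized strong adversaries and sparse graphs.

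A color class is a set with no copy of $K_2$. The natural next step is to exclude some other graph $H$. If $H$ is a forest, then $H$-free graphs have bounded chromatic number and their theorem applies. If $H$ has a cycle, the chromatic number is unbounded, and an $H$-free graph can have the degrees and eigenvalues of a sparse random graph. This leads us to ask: *how large must a planted $H$-free graph be for robust recovery, and is robustness still free?*

We answer both questions, for every $H$ with a cycle, when the $H$-free graph is cut out of a random graph of comparable density. The threshold is governed by the parameter that controls the Ramsey properties of random graphs, and robustness is not free. Our evidence for hardness is a lower bound against low-degree polynomials.

### 1.1. Models and Notation

Fix a constant $\Lambda>1$ and a graph $H$ on $h$ vertices that has a cycle and no isolated vertices. A graph is *$H$-free* if it has no subgraph, induced or not, isomorphic to $H$. We assume $p\le 1/2$.

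**Definition 1 (Random Planted Model)** *Given $n,k,r,p$, construct a graph $G=(V,E)$ on $n$ vertices as follows.*

1. *Choose any $S\subseteq V$ of size $k$ and any partition $S=S_1\cup\dots\cup S_r$.*
2. *Draw a random host graph on $S$ with edge probability $q=\min\{1,\Lambda p\}$. After seeing it, choose any graph $G[S]$ in which every $G[S_l]$ is an $H$-free subgraph of the host. Edges between different classes are unrestricted.*
3. *Make every pair not inside $S$ an edge independently with probability $p$.*

**Definition 2 (Semirandom Model)** *An adversary sees a graph from Definition 1. It may replace the edges between $S$ and $V\setminus S$ arbitrarily, and it may add edges inside $V\setminus S$. It is* monotone *if it deletes no edge.*

Every $r$-colorable graph is allowed in Step 2. For constant $p$ we may take $\Lambda=1/p$, and then the host imposes no restriction. For $p=o(1)$ the host is a real restriction. We call the model *unhosted* if this restriction is dropped.

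**Notation.** Write $R=V\setminus S$, and let $J$ be the all-ones matrix. The 1-density and 2-density of $H$ are
$$m_1=\max_{F\subseteq H,\ e(F)\ge1}\frac{e(F)}{v(F)-1},\qquad m_2=\max_{F\subseteq H,\ e(F)\ge2}\frac{e(F)-1}{v(F)-2}.$$
A cycle gives $m_1>1$. Since $(e-1)/(v-2)>e/(v-1)$ whenever $e\ge v$, we have $m_2>m_1$. For $K_t$, the values are $m_1=t/2$ and $m_2=(t+1)/2$.

Algorithms are given $r$, $p$ and an estimate $\hat k\in[k,2k]$. With high probability (w.h.p.) means with probability $1-o(1)$.

### 1.2. Our Results

**Benchmarks.** Exhaustive search succeeds when $k\gg rp^{-m_1}\log n$. Indeed, $G(a,p)$ is $H$-free with probability at most $\exp(-c_H\min_F a^{v(F)}p^{e(F)})$, where $F$ ranges over subgraphs of $H$ with an edge (Janson et al., 2000, Theorem 3.9). By a union bound, $H$-free subsets of $R$ have size $O(p^{-m_1}\log n)$ w.h.p. Hence a largest union of $r$ $H$-free sets differs from $S$ in $O(rp^{-m_1}\log n)$ vertices.

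**Recovering Planted $H$-Free Graphs.** Our main result locates the threshold for efficient algorithms.

**Theorem 3 (Informal Version of Theorems 8 and 13)** *Consider the semirandom model of Definition 2.*

- *For every $\beta>0$ there is a constant $C$ such that, if $k\ge Cr(\sqrt{n/p}+p^{-m_2})$, an SDP outputs a set $T$ with $|T\triangle S|\le\beta k$ w.h.p.*
- *Let $p=n^{-\alpha}$ with $0<\alpha<1$, and let $0<\kappa\le1$ satisfy $\kappa<\max\{(1+\alpha)/2,\ \alpha m_2\}$. For every $r\le n^{1-\kappa}$ there are instances with a monotone adversary and $k=\Theta(rn^\kappa)$ on which nontrivial recovery would solve a testing problem that is hard for polynomials of degree $n^{\Omega(1)}$.*

For constant $p$, the first part recovers an arbitrary planted triangle-free or $K_t$-free graph at size $O(\sqrt n)$. In sparse graphs the term $p^{-m_2}$ takes over. The next result shows that the adversary is responsible for it.

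**Theorem 4 (Informal Version of Theorem 18)** *In the random planted model with $r=1$, most of $S$ can be recovered in polynomial time when $k\ge n^\varepsilon\sqrt{n/p^{m_1}}$, for any fixed $\varepsilon>0$.*

The two models are therefore separated by a polynomial factor whenever
$$\frac1{2m_2-m_1}<\alpha<\frac1{m_1},$$
and this interval is never empty. For example, take $H=K_3$ and $p=n^{-0.55}$. Without an adversary, $k=n^{0.92}$ suffices. A monotone adversary can hide a small constant fraction of all vertices from low-degree polynomials, although exhaustive search still finds them.

We also give a robust algorithm that needs no host.

**Theorem 5 (Informal Version of Theorem 20)** *Let $H$ have treewidth $d$, and let $np^d\ge\log n$. In the unhosted semirandom model with $r=1$, a polynomial-time algorithm misclassifies $O(\sqrt{n/p^d})$ vertices w.h.p.*

**Remark 6** *The lower bound also applies to the unhosted model. So for arbitrary triangle-free graphs of linear size, Theorems 3 and 5 meet at $p=n^{-1/2}$, while exhaustive search works down to $n^{-2/3+o(1)}$. We do not determine the unhosted threshold for general $H$ and $p$.*

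| | Louis et al. (2025) | Theorem 3 |
|---|---|---|
| Each class | independent set | any $H$-free subgraph of the host |
| Adversary | arbitrary on the cut, monotone outside | same |
| Sufficient size | $O(r\sqrt{n/p})$ | $O(r\sqrt{n/p}+rp^{-m_2})$ |
| Lower bound | $p=1/2$, from Kothari et al. (2023) | low-degree, every $p=n^{-\alpha}$ with $0<\alpha<1$ |

## 2. Overview and Discussion

### 2.1. Proof Overview

Both halves of Theorem 3 come from a change in the structure of $G(k,p)$ at $k\approx p^{-m_2}$.

**Above the Threshold.** Here the container theorem places every $H$-free subgraph of the host inside one of a few graphs with few copies of $H$. Each of these can be almost entirely partitioned into a bounded number of sparse sets. So most of $S$ has a coloring with $\ell=O(r)$ colors in which the color classes have density much less than $p$.

We search for this coloring with the SDP of Louis et al. (2025), after replacing its orthogonality constraints by a budget $B$.

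> **Budgeted Coloring SDP**
> $$\max\ \sum_{i\in V}\|\mathbf v_i\|^2$$
> subject to
> $$\langle\mathbf v_i,\mathbf u\rangle=\|\mathbf v_i\|^2\le1\quad\forall i\in V,\qquad\|\mathbf u\|^2\le\ell,$$
> $$\langle\mathbf v_i,\mathbf v_j\rangle\ge0\quad\forall\{i,j\}\in E,\qquad\sum_{\{i,j\}\in E}\langle\mathbf v_i,\mathbf v_j\rangle\le B.$$

A small budget leaves little mass outside $S$.

**Lemma 7** *Let $A_0$ be the adjacency matrix of a spanning subgraph of $G[R]$ with $\|A_0-pJ\|\le\lambda$. Every feasible solution satisfies*
$$\sum_{i\in R}\|\mathbf v_i\|^2\le\frac{\ell\lambda}p+\sqrt{\frac{2B\ell}p}.$$

**Proof** Let $y$ be the left side and $X$ the Gram matrix of $\{\mathbf v_i\}_{i\in R}$. Then $y=\operatorname{tr}X=\langle\sum_{i\in R}\mathbf v_i,\mathbf u\rangle$, so Cauchy–Schwarz gives $\langle J,X\rangle\ge y^2/\ell$. Every edge uses a nonnegative amount of the budget. Therefore
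$$2B\ge\langle A_0,X\rangle\ge py^2/\ell-\lambda y.$$
Solving this quadratic inequality gives the claim. ■

**Below the Threshold.** Now the copies of a densest subgraph $H_0\subseteq H$ overlap only in clusters of bounded size. We draw a random graph that is denser by a constant factor and thin each cluster separately. Inside $S$ we keep too few edges of a cluster to form $H_0$.

This alone would reveal $S$, since its vertices would lie in too few copies of $H_0$. So we slightly change the thinning of clusters with few vertices in $S$. We arrange that the outcome in a cluster is independent of the membership of any two of its vertices, or any three if $H_0\ne K_3$. The changes are small enough for a monotone adversary to make.

The clusters then behave like constraints of a planted constraint satisfaction problem. Low-degree polynomials need about $k^{3/2}$ of them in the first case and $k^2$ in the second. There are polynomially fewer than $k^{2-1/m_2}$, which is too few in both cases.

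### 2.2. Comparison to closely related works

**Colorings and Hypergraphs.** The vertex-based objective and the threshold rounding come from Louis et al. (2025). Hiding one unknown class among $r-1$ self-generated classes is an idea of Kothari et al. (2023).

Kothari et al. (2026) extend robust recovery to colorable hypergraphs. They also construct quiet plantings of independent sets, including in sparse graphs, so the $\sqrt{n/p}$ part of our lower bound is essentially theirs. They observe that certification and ordinary recovery have different thresholds in hypergraphs. Their hyperedges are independent. Copies of $H$ are not, and above $p^{-m_2}$ this dependence is what makes recovery easy.

**Other Planted Subgraphs.** Huleihel (2026) studies recovery of a prescribed planted graph. Van der Poel et al. (2026) study a particular random planted graph with an excess of triangles. In our model the planted graph is unknown and chosen adversarially.

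### 2.3. Other related works

**Semirandom Models.** Planting by deleting edges from a host follows the hosted coloring framework of David and Feige (2016). Moitra et al. (2016) showed that a monotone adversary can move the statistical threshold of a block model. Our separation is computational and polynomially large.

**Random Ramsey Theory.** The 2-density determines the edge Ramsey threshold (Rödl and Ruciński, 1995). Nenadov and Steger (2016) reprove this using bounded clusters below the threshold and containers above it (Balogh et al., 2015; Saxton and Thomason, 2015). We borrow both structural tools.

**Lower Bounds.** We follow the quiet planting strategy of Bandeira et al. (2021). Hiding a solution through limited independence is familiar from planted satisfiability (Feldman et al., 2015). Low-degree bounds (Hopkins, 2018) are standard evidence of hardness. They do not rule out all efficient algorithms, and the general heuristic has counterexamples (Buhai et al., 2025).

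## Appendix A. Recovering Planted $H$-Free Subgraphs

Given $\beta\in(0,1)$, fix $\eta>0$ such that $1/\eta$ is an integer and $8\eta+36\sqrt{\eta\Lambda}\le\beta$.

> **Recovery Algorithm**
> 1. Solve the Budgeted Coloring SDP with $\ell=r\eta^{-h}$ and $B=10\eta\Lambda p\hat k^2/\ell$.
> 2. Return $T=\{i\in V:\|\mathbf v_i\|^2\ge1/2\}$.

We treat SDPs as solved exactly. Inverse-polynomial accuracy suffices throughout.

**Theorem 8** *There is $C=C(H,\Lambda,\beta)$ such that, if $G$ is generated by Definition 2 and $k\ge Cr(\sqrt{n/p}+p^{-m_2})$, then $|T\triangle S|\le\beta k$ w.h.p.*

We use two published results.

**Fact 9 (Saxton and Thomason, 2015, Theorem 2.3)** *For every $\xi>0$ there is an integer $c$ with the following property for all $b\ge c$. Every $H$-free graph $I$ on $[b]$ has a* fingerprint *$\Phi$, which is a tuple of at most $c$ subgraphs of $I$ with at most $cb^{2-1/m_2}$ edges in total. Moreover $I\subseteq\mathcal C(\Phi)$, where the graph $\mathcal C(\Phi)$ depends only on $\Phi$ and has at most $\xi b^h$ copies of $H$.*

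**Fact 10 (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13)** *Fix $c>0$. For $m\le n$, the adjacency matrix $A$ of $G(m,p)$ satisfies $\|A-pJ\|=O_c(\sqrt{mp+\log n})$ with probability at least $1-n^{-c}$.*

The next lemma is folklore.

**Lemma 11** *For each $j\ge2$ there is $\xi_j=\xi_j(\eta)>0$ such that every $m$-vertex graph with at most $\xi_jm^j$ ordered $j$-cliques has a set $W$ with $|W|\ge\eta^{j-2}m$ and $e(W)\le\eta|W|^2$.*

**Proof** Put $\xi_2=\eta$ and $\xi_j=\eta^j\xi_{j-1}$. If the graph has at most $\eta m^2$ edges, take all its vertices. This covers $j=2$.

Otherwise at least $\eta m$ vertices have degree at least $\eta m$. One of them is the first vertex of at most $\xi_jm^{j-1}/\eta=\xi_{j-1}(\eta m)^{j-1}$ ordered $j$-cliques. Apply induction to its neighborhood. ■

**Lemma 12** *There is $C_1=C_1(H,\eta)$ with the following property. Let $b\ge C_1q^{-m_2}$ and $\mu=\eta^hqb^2$. With probability $1-O(e^{-\mu/3})$, every $H$-free subgraph of $\Gamma\sim G(b,q)$ has a coloring of all but $\eta b$ vertices with $\eta^{1-h}$ colors and at most $5\mu$ monochromatic edges.*

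**Proof** Apply Fact 9 with $\xi=\xi_h\eta^h/h!$. Each container $\mathcal C(\Phi)$ then has at most $\xi_h(\eta b)^h$ ordered $h$-cliques.

We first color the container. Put $a=\lceil\eta^{h-1}b\rceil$. While at least $\eta b$ vertices are uncolored, Lemma 11 finds among them a set $W$ with $|W|\ge a$ and $e(W)\le\eta|W|^2$. By averaging, some $a$ vertices of $W$ span at most $\eta a^2$ edges. Give them a new color. This uses at most $b/a\le\eta^{1-h}$ colors. The set $M(\Phi)$ of monochromatic edges has size at most $\eta ab\le2\eta^hb^2$.

Let $\bar\Phi$ be the set of edges in the fingerprint. Call $\Phi$ *bad* if $\bar\Phi\subseteq\Gamma$ and $\Gamma$ contains at least $4\mu$ edges of $M(\Phi)\setminus\bar\Phi$. By independence and Chernoff's bound, this has probability at most $q^{|\bar\Phi|}e^{-2\mu/3}$.

Write $u=cb^{2-1/m_2}=\zeta qb^2$, where $\zeta\le cC_1^{-1/m_2}$. A given set of $j$ edges arises from at most $(c+1)2^{cj}$ fingerprints. So for large $C_1$,
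$$\sum_\Phi q^{|\bar\Phi|}\le(c+1)\sum_{j\le u}\frac{(2^cqb^2)^j}{j!}\le(c+1)\left(\frac{e2^c}\zeta\right)^{\zeta qb^2}\le(c+1)e^{\mu/3},$$
and also $u\le\mu$. Thus no fingerprint is bad, with the stated probability. In that event, give an $H$-free $I\subseteq\Gamma$ the coloring of its container. It has at most $4\mu+u\le5\mu$ monochromatic edges. ■

**Proof [Proof of Theorem 8]** Put $b=\lceil\eta k/r\rceil$. For large $C$ we have $b\le2\eta k/r$, $b\ge C_1q^{-m_2}$ and $qb^2\ge n$. Before the host is drawn, cut each $S_l$ into blocks of size $b$. There are at most $k/b\le r/\eta$ blocks, and at most $\eta k$ vertices are left over.

W.h.p. Lemma 12 holds in every block. Use disjoint colors in different blocks. This colors all but $2\eta k$ vertices of $S$ with at most $\ell$ colors, and the number of monochromatic edges is at most
$$\frac kb\cdot5\eta^hqb^2\le\frac{10\eta qk^2}\ell\le B.$$
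Set $\mathbf u=\mathbf e_1+\dots+\mathbf e_\ell$. Set $\mathbf v_i=\mathbf e_j$ if $i$ has color $j$, and $\mathbf v_i=\mathbf0$ otherwise. This solution is feasible, so the optimum is at least $(1-2\eta)k$.

Since $n\ge p^{-m_2}$ and $m_2>1$, we have $np\ge\log n$ for large $n$. By Fact 10, the original random graph on $R$ satisfies Lemma 7 with $\lambda=O(\sqrt{np})$ w.h.p. For large $C$, the mass of an optimal solution on $R$ is therefore
$$y\le O\big(\eta^{-h}r\sqrt{n/p}\big)+\sqrt{80\eta\Lambda}\,k\le(\eta+9\sqrt{\eta\Lambda})k.$$
It follows that $|T\setminus S|\le2y$ and
$$|S\setminus T|\le2\sum_{i\in S}(1-\|\mathbf v_i\|^2)\le2(2\eta k+y).$$
The total error is at most $4y+4\eta k\le\beta k$. ■

## Appendix B. A Matching Low-Degree Lower Bound

Put $p'=(1+\Lambda)p/2$ and $\mathcal Q=G(n,p')$. For a distribution $\mathcal P$ on graphs, define
$$\mathsf{Adv}_D(\mathcal P)=\sup_{\deg f\le D}\frac{|\mathbb E_{\mathcal P}f-\mathbb E_{\mathcal Q}f|}{\sqrt{\operatorname{Var}_{\mathcal Q}f}},$$
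where $f$ ranges over nonconstant polynomials in the edge indicators.

**Theorem 13** *Fix $\alpha\in(0,1)$ and $\kappa\in(0,1]$ with $\kappa<\max\{(1+\alpha)/2,\alpha m_2\}$. Let $p=n^{-\alpha}$ and $1\le r\le n^{1-\kappa}$. There are a distribution $\mathcal I$ of pairs $(S,G)$ and distributions $\mathcal P^{\rm in},\mathcal P^{\rm out}$ on graphs with these properties.*

1. *$\mathcal I$ is within total variation distance $O(1/n)$ of an instance of Definition 2 with a monotone adversary. Its $r$ classes are random, and each has size $(c_0+o(1))n^\kappa$ w.h.p., for a constant $c_0>0$.*
2. *For some constant $c>0$ and $D=n^c$, both $\mathsf{Adv}_D(\mathcal P^{\rm in})$ and $\mathsf{Adv}_D(\mathcal P^{\rm out})$ are $o(1)$.*
3. *Suppose an algorithm achieves $\mathbb E|T\triangle S|\le(1-\gamma)\mathbb E|S|$ on $\mathcal I$. With polynomial overhead it distinguishes $\mathcal P^{\rm in}$ from $\mathcal P^{\rm out}$ with advantage $\gamma$. Hence it distinguishes one of them from $\mathcal Q$ with advantage $\gamma/2$.*

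Part 3 covers any constant-factor improvement over returning the empty set. The guarantee of Theorem 8 would give such an improvement, after discarding outputs larger than $2\hat k$.

### B.1. The case $\kappa<\alpha m_2$

Let $N=\lfloor n^\kappa\rfloor$ and $\varepsilon=\alpha/\kappa-1/m_2>0$, so that $p\le N^{-1/m_2-\varepsilon}$. In this appendix put $\eta=(\Lambda-1)/(\Lambda+1)$. Then $(1-\eta)p'=p$ and $(1+\eta)p'=\Lambda p$.

Set $L=\lceil4/(\kappa\varepsilon)\rceil$. We will choose a small constant $\rho\le1/2$, and then a much smaller constant $\delta\le1/2$.

Let $H_0\subseteq H$ attain $m_2$. It has no isolated vertices, and $e(H_0)\ge v(H_0)$ because $m_2>1$. Put $s=\min\{v(H_0),4\}$. If $s=3$, then $H_0=K_3$ and $m_2=2$. In both cases:

- $H_0$ has at least $s$ edges;
- any $s-1$ vertices span at most $s-1$ edges;
- $2-1/m_2\le s/2$.

**Clusters.** Link two edges of a graph if a copy of $H_0$ contains both. The connected components of this relation, viewed as graphs without isolated vertices, are its *clusters*. Let $G^+\sim G(N,p'/\rho)$ be a random graph on the *window* $[N]$.

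**Lemma 14** *A cluster $K$ with a bounded number $j$ of edges satisfies $N^{v(K)}(p'/\rho)^j=O(N^{s/2-\varepsilon j})$. With probability $1-O(n^{-2})$, every cluster of $G^+$ has at most $L$ edges.*

**Proof** Grow $K$ from one edge by repeatedly adding a copy of $H_0$ that shares an edge with the current graph. Let $F$ be their intersection. Then $e(F)-1\le m_2(v(F)-2)$, and so
$$e(H_0)-e(F)\ge m_2\big(v(H_0)-v(F)\big).$$
Summing over the steps gives $v(K)\le2+(j-1)/m_2$. Thus $N^{v(K)}p^j\le N^{2-1/m_2-\varepsilon j}$, which proves the first claim.

If a cluster has more than $L$ edges, stopping its growth early gives one with between $L+1$ and $L+e(H_0)$ edges. The expected number of such subgraphs of $G^+$ is $O(N^{2-\varepsilon L})=O(n^{-2})$. ■

**Thinning Inside $S$.** For a cluster $K$ with at most $L$ edges, we define a distribution $\pi_K$ on subsets of $E(K)$. Sets of size at least $s$ get probability zero. For smaller sets, in decreasing order of size, put
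$$\pi_K(X)=\rho^{|X|}-\sum_{Y\supsetneq X}\pi_K(Y).$$
By induction $\pi_K(X)=(1+O_L(\rho))\rho^{|X|}$, which is positive for small $\rho$. The equation for $X=\emptyset$ says that the total mass is one. For small enough $\rho$, the following hold.

- **(P1)** At most $s-1$ edges are kept, so no copy of $H_0$ survives.
- **(P2)** Any set of at most $s-1$ edges is thinned independently, each edge being kept with probability $\rho$.
- **(P3)** Given all other decisions, an edge is kept with probability at most $(1+\eta)\rho$.

Here (P2) holds because each set $X$ of at most $s-1$ edges is kept entirely with probability $\rho^{|X|}$. Property (P3) follows from $\pi_K(X\cup\{e\})/\pi_K(X)\le(1+O_L(\rho))\rho$. For a graph with several clusters, $\pi$ denotes the product of these distributions.

**Compensating Outside $S$.** Let $\nu_K$ keep each edge of $K$ independently with probability $\rho$.

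**Lemma 15** *Let $K$ be a cluster with at most $L$ edges. For small enough $\delta$ there are distributions $\nu_{K,B}$ on subsets of $E(K)$, one for each $B\subseteq V(K)$, such that:*

- *(a) The marginal of $\nu_{K,B}$ on the edges inside $B$ is $\pi_{K[B]}$.*
- *(b) Given all other decisions, an edge not inside $B$ is kept with probability at least $(1-\eta)\rho$.*
- *(c) Let $B$ contain each vertex independently with probability $\delta$. Conditioned on the membership of any set of at most $s-1$ vertices, the average of $\nu_{K,B}$ is $\nu_K$.*

**Proof** For $|B|\ge s$, use $\pi_{K[B]}$ inside $B$ and keep every other edge independently with probability $\rho$. This satisfies (a) and (b). Write $\Delta_B=\nu_{K,B}-\nu_K$.

Put $\tau=\delta/(1-\delta)$. For $|A|<s$, in decreasing order of size, define
$$\Delta_A=-\sum_{B\supsetneq A}\tau^{|B|-|A|}\Delta_B,\qquad\nu_{K,A}=\nu_K+\Delta_A.\tag{1}$$

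Fix $A$ with $|A|<s$. We claim that for every $B\supseteq A$, the signed measure $\Delta_B$ has zero marginal on the edges inside $A$. For $|B|\ge s$ this follows from (P2), since $A$ spans at most $s-1$ edges. For smaller $B$ it follows from (1) by downward induction. Taking $B=A$ shows that $\nu_{K,A}$ has total mass one and, by (P2), satisfies (a).

There are at most $4^L$ subsets of $V(K)$. Choose $\delta$ so that $4^L\tau\le\eta\rho^L/2$. Downward induction then gives $|\Delta_A|\le4^L\tau\le(\eta/2)\nu_K$ pointwise. So $\nu_{K,A}$ is a probability distribution. Given the other decisions, it keeps an edge with probability at least $\rho(1-\eta/2)/(1+\eta/2)\ge(1-\eta)\rho$. This proves (b).

The probability of $B$ is proportional to $\tau^{|B|}$. Hence (1) says that $\mathbb E[\Delta_B\mathbf1\{A\subseteq B\}]=0$ whenever $|A|<s$. The indicator of any event about at most $s-1$ memberships is a linear combination of these indicators. This proves (c). ■

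**The Planted Distribution.** Define $\mathcal P$ as follows.

1. Put each vertex of the window in $S$ independently with probability $\delta$, and draw $G^+$.
2. If all clusters of $G^+$ have at most $L$ edges, thin each cluster $K$ independently according to $\nu_{K,S\cap V(K)}$. Otherwise keep each edge independently with probability $\rho$.
3. Make each pair not inside the window an edge independently with probability $p'$.

Using $\nu_K$ for every cluster in Step 2 would give exactly $\mathcal Q$. Let $\mathcal P^{\rm in}$ and $\mathcal P^{\rm out}$ be the laws of the graph given $1\in S$ and $1\notin S$.

**Lemma 16** *$\mathcal P$ is within total variation distance $O(n^{-2})$ of an instance of Definition 2 with $r=1$ and a monotone adversary.*

**Proof** Fix $S$, and give each pair $e$ an independent uniform $U_e\in[0,1]$. We decide the edges one at a time, keeping $e$ when $U_e$ is at most its conditional probability given the earlier decisions.

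First thin the clusters of $G^+[S]$ according to $\pi$, discarding any with more than $L$ edges. Every copy of $H_0$ lies in one cluster, so the result is $H$-free by (P1). By (P3), it is contained in
$$\{e\in G^+[S]:U_e\le(1+\eta)\rho\},$$
which is a random host of density $\Lambda p$. This stage uses only variables attached to pairs inside $S$.

Now suppose that $G^+$ has no cluster with more than $L$ edges. The clusters of $G^+[S]$ inside a cluster $K$ of $G^+$ are exactly the clusters of $K[S\cap V(K)]$. So by (a) we can continue the sampling to obtain $\nu_{K,S\cap V(K)}$, independently for each $K$. By (b), the result contains
$$\{e\in G^+:e\not\subseteq S,\ U_e\le(1-\eta)\rho\}.$$
Unconditionally, this is a random graph of density $p$ that is independent of the first stage. The pairs not inside the window have density $p'>p$ and likewise contain an independent random graph of density $p$. A monotone adversary adds the remaining edges. Lemma 14 bounds the probability that this coupling fails. ■

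**Lemma 17** *For $D\le N^{\varepsilon/(4L)}$, both $\mathsf{Adv}_D(\mathcal P^{\rm in})$ and $\mathsf{Adv}_D(\mathcal P^{\rm out})$ are $o(1)$.*

**Proof** Fix the membership of vertex 1, and condition on $G^+$. If it has a cluster with more than $L$ edges, the planted and null laws agree. Otherwise put
$$g_K=\frac{\nu_{K,S\cap V(K)}}{\nu_K}-1,\qquad g_{\mathcal K}=\mathbb E_S\prod_{K\in\mathcal K}g_K$$
for each cluster $K$ and each set $\mathcal K$ of clusters. The conditional likelihood ratio is $\sum_{\mathcal K}g_{\mathcal K}$.

Under the null law the clusters are thinned independently. Each $g_K$ has mean zero, and $|g_K|\le\rho^{-L}$. Thus the $g_{\mathcal K}$ are mutually orthogonal, and $g_{\mathcal K}$ is orthogonal to every monomial of degree less than $|\mathcal K|$. Take $f$ with $\mathbb E_{\mathcal Q}f=0$ and apply Cauchy–Schwarz, first given $G^+$ and then over $G^+$. This gives
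$$\mathsf{Adv}_D^2\le\mathbb E_{G^+}\sum_{1\le|\mathcal K|\le D}\|g_{\mathcal K}\|_2^2,\tag{2}$$
where the sum is taken to be zero if $G^+$ has a large cluster.

Call a vertex of $K\in\mathcal K$ *pinned* if it is vertex 1 or lies in another member of $\mathcal K$. If some $K$ has fewer than $s$ pinned vertices, averaging over its other vertices gives $g_{\mathcal K}=0$ by Lemma 15(c).

Otherwise let each $K$ give weight $1/2$ to its pinned vertices and weight 1 to its other vertices. Every vertex of the union, except possibly vertex 1, receives total weight at least 1. So the union has at most $\sum_K(v(K)-s/2)$ vertices other than 1.

We count such families with $t$ members. There are $O(1)^t$ choices of labeled cluster types. There are at most $(2Lt+1)^{2Lt}$ ways to identify their vertices with each other and with vertex 1. Clusters are edge-disjoint, so by Lemma 14 the expected number of occurrences of each pattern in $G^+$ is at most
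$$\prod_KN^{v(K)-s/2}(p'/\rho)^{e(K)}\le O(N^{-\varepsilon})^t.$$
Each contributes at most $\rho^{-2Lt}$ to (2). Therefore
$$\mathsf{Adv}_D^2\le\sum_{t=1}^DO(t^{2L}N^{-\varepsilon})^t=O(N^{-\varepsilon/2}).\qquad■$$

**The Instance with $r$ Classes.** To define $\mathcal I$, run Steps 1 and 2 independently in $r$ disjoint windows, one for each class. Give every other pair edge probability $p'$. Edges between classes are unrestricted in Definition 1, so Lemma 16 and Chernoff's bound give part 1 of Theorem 13. Lemma 17 gives part 2.

Given a sample of $\mathcal P^{\rm in}$ or $\mathcal P^{\rm out}$, keep its window and generate the rest. This produces the graph of $\mathcal I$ conditioned on $1\in S$ or $1\notin S$, respectively.

### B.2. The case $\kappa<(1+\alpha)/2$

Here the classes are quietly planted independent sets, as in Kothari et al. (2026). We include a calculation because we need to condition on one vertex.

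Put $\delta=n^{\kappa-1}/2$, $\delta'=\delta/(1-(r-1)\delta)\le2\delta$ and $\tau=\delta'/(1-\delta')=o(1)$. In $\mathcal I$, each vertex independently joins class $l$ with probability $\delta$, for each $l\in[r]$, and otherwise joins $R$. Edges are independent, with probability

- $0$ inside a class,
- $p'(1-\tau^2)$ inside $R$,
- $p'(1+\tau)$ for all other pairs.

The last two exceed $p$ for large $n$, which gives part 1.

Let $\mathcal P$ be the same model with one class and membership probability $\delta'$. Define $\mathcal P^{\rm in}$ and $\mathcal P^{\rm out}$ by conditioning on vertex 1. Given a sample of either, move each vertex other than 1 to class $l$ with probability $\delta$, for each $l\ge2$, and resample the pairs at moved vertices. This needs no knowledge of the hidden class. By symmetry among classes, it produces the graph of $\mathcal I$ conditioned on $1\in S$ or $1\notin S$.

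For part 2, put $y_i=1$ on the class and $y_i=-\tau$ elsewhere. Under $\mathcal P$, the pair $\{i,j\}$ has edge probability $p'(1-y_iy_j)$. For $i\ne1$ we have $\mathbb Ey_i=0$, and $|\mathbb Ey_i^j|\le\tau$ for $j\ge2$. Expanding in the orthonormal Fourier basis of $\mathcal Q$ gives
$$\mathsf{Adv}_D^2\le\sum_{F:\,1\le e(F)\le D}(2p')^{e(F)}\prod_{i\in V(F)\setminus\{1\}}\big(\mathbb Ey_i^{\deg_F(i)}\big)^2.$$
A term vanishes unless all $u$ vertices of $F$ other than 1 have degree at least two, and then $u\le e(F)$. Hence
$$\mathsf{Adv}_D^2\le\sum_{u\ge1}\sum_{j\ge u}(n\tau^2)^u\big(2p'(D+1)^2\big)^j.$$
Both $p'$ and $n\tau^2p'=O(n^{2\kappa-1-\alpha})$ are polynomially small. So the sum is $o(1)$ for $D=n^c$ with $c$ small.

### B.3. From recovery to testing

**Proof [Proof of Theorem 13]** Only part 3 remains. Let $U$ be the union of the windows in the first case, and $U=V$ in the second. Then $S\subseteq U$, and $\mathcal I$ is invariant under a permutation group that is transitive on $U$. Each vertex of $U$ lies in $S$ with the same probability $\theta\le1/2$.

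Relabel the vertices randomly before running the algorithm. Every vertex of $U$ then has the same error probability, so
$$\theta\Pr[1\notin T\mid1\in S]+(1-\theta)\Pr[1\in T\mid1\notin S]\le\frac{\mathbb E|T\triangle S|}{|U|}\le(1-\gamma)\theta.$$
Since $1-\theta\ge\theta$, we get $\Pr[1\in T\mid1\in S]-\Pr[1\in T\mid1\notin S]\ge\gamma$. The test extends its input to an $r$-class graph as described above, runs the algorithm, and accepts if $1\in T$. ■

## Appendix C. Recovery in the Random Planted Model

**Theorem 18** *Fix $\beta,\varepsilon\in(0,1)$. Let $G$ be generated by Definition 1 with $r=1$ and $k\ge n^\varepsilon\sqrt{n/p^{m_1}}$. A randomized polynomial-time algorithm outputs $T\subseteq S$ with $|T|\ge(1-\beta)k$ w.h.p.*

The algorithm uses rooted versions of signed subgraph counts (Bubeck et al., 2016). It runs for a constant number $t$ of rounds, and we first split $G$ to give each round fresh randomness.

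Define $p_0\ge p/t$ by $(1-p_0)^t=1-p$. Give each edge an independent $p_0$-random subset of $[t]$, conditioned to be nonempty, and use the edge in those rounds. On pairs not inside $S$, the rounds see independent random graphs of density $p_0$. An edge is used in a given round with probability $p_0/p$. So inside $S$, each round sees an $H$-free subgraph of a random graph $\Gamma$ of density at most $\Lambda p_0$. Put $\omega=k^2p_0^{m_1}/n=\Omega(n^{2\varepsilon})$.

**Lemma 19** *For every $\gamma\in(0,1)$ there is $\gamma'=\gamma'(\gamma,H,\Lambda)\in(0,1)$ with the following property. Given a set $U$ computed in earlier rounds, one round finds $U'\subseteq U$ such that w.h.p.:*

- *(a) $|U'\cap R|\le\omega^{-1/2}|U\cap R|$;*
- *(b) if $|U\cap S|\ge\gamma k$, then $|U'\cap S|\ge\gamma'k$.*

**Proof** Let $A$ be the adjacency matrix of this round. Partition $V$ randomly into sets $V_i$ indexed by $i\in V(H)$. Fix a root in each connected $F\subseteq H$ with an edge. All maps $\phi$ below send each $i\in V(F)$ into $V_i$. For $v\in U$ in the part of the root, define
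$$Y_F(v)=\hat k^{1-v(F)}\sum_{\substack{\phi:V(F)\to U\\\phi(\mathrm{root})=v}}\ \prod_{ij\in E(F)}\left(\frac{A_{\phi(i)\phi(j)}}{p_0}-1\right).$$
Let $U'$ consist of the vertices with $|Y_F(v)|\ge\theta$ for some $F$, where $\theta=(\gamma/4h)^h2^{-e(H)-2}$. Let $Z_F(v)$ be the contribution of maps into $S$, so $Z_F(v)=0$ for $v\in R$.

*Noise.* Condition on $U$, the partition, and all data inside $S$. Expand $\mathbb E(Y_F(v)-Z_F(v))^2$ over pairs of maps. Two maps contribute only if they use the same nonempty set of pairs not inside $S$. The set $I$ of positions where they agree then contains the root and has size at least two. Both maps send all other positions into $S$. For a given $I$ there are at most $n^{|I|-1}k^{2(v(F)-|I|)}$ such pairs of maps.

Each shared pair not inside $S$ contributes at most $1/p_0$. For a pair $e$ inside $S$, use
$$|A_e/p_0-1|\le w_e:=1+\mathbf1\{e\in\Gamma\}/p_0,$$
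and then drop the restriction to $U$. This bounds the conditional second moment by a quantity $W_F(v)$ that depends only on $\Gamma$ and the partition. The $w_e$ are independent, with $\mathbb Ew_e\le1+\Lambda$ and $\mathbb Ew_e^2=O(1/p_0)$. Since $e(F[I])\le m_1(|I|-1)$,
$$\mathbb EW_F(v)=O\Big(\sum_I(n/k^2)^{|I|-1}p_0^{-e(F[I])}\Big)=O(1/\omega).\tag{3}$$

The value $W_F(v)$ is the same for all $v\in R$ in the root's part, and it is at most $\omega^{-2/3}$ w.h.p. Chebyshev's and Markov's inequalities now give (a). By (3), w.h.p. we also have $|Y_F(v)-Z_F(v)|\le\theta$ for all but $o(k)$ vertices of $U\cap S$.

*Signal.* Suppose $|U\cap S|\ge\gamma k$. W.h.p. each set $U\cap S\cap V_i$ has size at least $\gamma\hat k/(4h)$. Choose each $\phi(i)$ independently and uniformly from this set, and put
$$t_F=\mathbb E_\phi\prod_{ij\in E(F)}(A_{\phi(i)\phi(j)}/p_0-1).$$
Because $S$ is $H$-free,
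$$0=\mathbb E_\phi\prod_{ij\in E(H)}\frac{A_{\phi(i)\phi(j)}}{p_0}=1+\sum_{\emptyset\ne E'\subseteq E(H)}\ \prod_{F\text{ component of }E'}t_F.$$
So some connected $F$ has $|t_F|\ge2^{-e(H)}$. For this $F$ we have $|\sum_vZ_F(v)|\ge4\theta k$.

Let $M_F(v)\ge|Z_F(v)|$ be obtained from $Z_F(v)$ by replacing each factor with $w_e$ and dropping the restriction to $U$. Its mean is at most $(1+\Lambda)^{e(H)}$. Only maps sharing an edge are correlated, so the count in (3) bounds its variance by $O(1/\omega)$. Hence w.h.p.
$$\sum_vZ_F(v)^2\le\sum_vM_F(v)^2\le C_2k,\qquad C_2=3(1+\Lambda)^{2e(H)},$$
simultaneously for all $F$.

Vertices with $|Z_F(v)|<2\theta$ contribute at most $2\theta k$ to $|\sum_vZ_F(v)|$. By Cauchy–Schwarz, at least $4\theta^2k/C_2$ vertices have $|Z_F(v)|\ge2\theta$. All but $o(k)$ of them lie in $U'$. This proves (b) with $\gamma'=\theta^2/C_2$. ■

**Proof [Proof of Theorem 18]** Start with $T=\emptyset$. A phase begins with $U=V\setminus T$ and $\gamma=\beta$. It applies Lemma 19 a total of $\lceil2/\varepsilon\rceil$ times, each time replacing $(U,\gamma)$ by $(U',\gamma')$. It then adds the final set to $T$.

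By (a), this set contains $O(1/n)$ vertices of $R$, and hence none. By (b), if $|S\setminus T|\ge\beta k$ at the start of the phase, the set has at least $\gamma^*k$ vertices. Here $\gamma^*>0$ depends only on $\beta,\varepsilon,H,\Lambda$, and not on $t$. So $\lceil1/\gamma^*\rceil$ phases suffice, and we take $t=\lceil2/\varepsilon\rceil\lceil1/\gamma^*\rceil$. ■

## Appendix D. Robust Recovery Without a Host

**Theorem 20** *Let $H$ have treewidth $d$, and let $np^d\ge\log n$. In the unhosted semirandom model with $r=1$, an algorithm running in time $n^{O(d)}$ outputs $T$ with $|T\triangle S|=O_H(\sqrt{n/p^d})$ w.h.p.*

**Lemma 21** *In an $H$-free graph, each $(d+1)$-clique can be assigned to one of its $d$-subsets so that no $d$-set receives more than $h$ cliques.*

**Proof** Take a nonempty family of $(d+1)$-cliques. Suppose every $d$-set that lies in a member lies in at least $h$ members. Then we can embed any $d$-tree on $h$ vertices greedily, mapping its $(d+1)$-cliques to members: each new vertex has at least $h$ choices, and fewer than $h$ vertices are in use. But $H$ is a subgraph of such a $d$-tree, a contradiction.

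So some $d$-set lies in between 1 and $h-1$ members. Assign those members to it, remove them, and repeat. ■

**Proof [Proof of Theorem 20]** We optimize over degree-$(2d+2)$ pseudo-expectations $\tilde{\mathbb E}$ in variables $w_i$, $i\in V$. These are linear functionals that satisfy $\tilde{\mathbb E}1=1$, respect $w_i^2=w_i$, and are nonnegative on squares. Write $w_\sigma=\prod_{i\in\sigma}w_i$.

For each $(d+1)$-clique $\sigma$ of $G$ and each $d$-subset $f\subset\sigma$, add a variable $z_{\sigma,f}\ge0$, and require
$$\sum_fz_{\sigma,f}=\tilde{\mathbb E}w_\sigma,\qquad\sum_\sigma z_{\sigma,f}\le h\,\tilde{\mathbb E}w_f.\tag{4}$$
Maximize $\sum_i\tilde{\mathbb E}w_i$ and return $T=\{i:\tilde{\mathbb E}w_i\ge1/2\}$.

By Lemma 21 the indicator of $S$ is feasible, so the optimum is at least $k$. As in Theorem 8, $|T\triangle S|\le4y$, where $y=\sum_{i\in R}\tilde{\mathbb E}w_i$. We bound $y$ by the standard device of passing to common neighborhoods.

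Let $G_0$ be the original random graph on $R$, with adjacency matrix $A_0$. Let $a_j$ be the sum of $\tilde{\mathbb E}w_\sigma$ over the ordered $j$-cliques of $G_0$. Then $a_0=1$ and $a_1=y$, and (4) gives
$$a_{d+1}\le(d+1)h\,a_d.\tag{5}$$

Fix $1\le j\le d$. For an ordered $(j-1)$-clique $\sigma$ of $G_0$, let $U_\sigma$ be its common neighborhood in $G_0$. Since $np^{j-1}\ge n^{1/d}$, w.h.p. all these sets have size at most $2np^{j-1}$. The edges inside $U_\sigma$ are independent of those that define it. So Fact 10 and a union bound give, w.h.p. for all $\sigma$,
$$\|A_0[U_\sigma]-pJ\|\le\lambda_j:=C_0\sqrt{np^j}.$$

The matrix $X_\sigma=(\tilde{\mathbb E}w_\sigma w_uw_v)_{u,v\in U_\sigma}$ is positive semidefinite. Cauchy–Schwarz for $\tilde{\mathbb E}$ gives $(\operatorname{tr}X_\sigma)^2\le\tilde{\mathbb E}w_\sigma\cdot\langle J,X_\sigma\rangle$. Since $\sum_\sigma\operatorname{tr}X_\sigma=a_j$, a second application gives $a_j^2\le a_{j-1}\sum_\sigma\langle J,X_\sigma\rangle$. Therefore, whenever $a_{j-1}>0$,
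$$a_{j+1}=\sum_\sigma\langle A_0[U_\sigma],X_\sigma\rangle\ge\frac{pa_j^2}{a_{j-1}}-\lambda_ja_j.\tag{6}$$

Suppose $y>2^dC_0\sqrt{n/p^d}$. Then $\lambda_j\le(p/2)^jy$ for every $j\le d$, and induction using (6) gives $a_{j+1}/a_j\ge(p/2)^jy$. In particular $a_{d+1}/a_d\ge C_0\sqrt{np^d}$, which tends to infinity. This contradicts (5). Hence $y=O(\sqrt{n/p^d})$. ■
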